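# Dithered Indirect Gradient Quantization: A Short Convergence Proof via Test Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dithered indirect stochastic gradient quantization (Dithered-ISGQ) compresses a mini-batch gradient by quantizing its two factors. Abdi and Fekri showed that the resulting estimate is unbiased with bounded variance, and that training with it drives the gradient to zero almost surely. We give short, self-contained proofs of both results. The first assumes a finite joint second moment of the factors. The second assumes a $C^3$ objective, Robbins–Monro learning rates, a uniform bound on that moment, and a descent direction that does not point outward far from the origin. Its proof is a single lemma, based on Taylor's formula and the convergence of $L^2$-bounded martingales, applied to three test functions. It needs no quasi-martingales, no moments above the second, and no analysis of excursions of the iterates.

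## 1 Introduction

In distributed training, the workers often spend more time exchanging gradients than computing them. Dithered-ISGQ (Abdi and Fekri 2020) lowers this cost by sending quantized forward and backward signals in place of their product. It comes with two guarantees: a bias and variance bound (their Theorem 2) and almost sure convergence of training (their Theorem 3).

The first guarantee is a direct calculation. The second concerns stochastic gradient descent on a non-convex objective whose gradient need not be globally Lipschitz. One must show that the iterates stay bounded, and that the gradient vanishes along the whole sequence. The elementary proofs known to us follow two approaches:

1. *Quasi-martingales.* Bottou (1998, §5), on whom Abdi and Fekri base their assumptions, treats in turn a confinement function, the objective and the squared gradient norm. Each stage has its own one-step estimate and its own appeal to the quasi-martingale convergence theorem. The argument uses moments of the update up to order four, and a deterministic bound on the update inside a ball.
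2. *Excursions.* Bertsekas and Tsitsiklis (2000), Orabona (2020), and Li and Milzarek (2022) assume a globally Lipschitz gradient. Dereich and Kassing (2024) assume only local smoothness, and work on the event that the iterates are bounded. These proofs combine a descent estimate with a separate analysis of the time intervals on which the gradient is large. In the present setting they would also need a proof of boundedness.

**Contribution.** We prove the convergence theorem from one lemma, in which the noise is dealt with once. The lemma holds trajectory by trajectory and requires no sign condition. Boundedness, summability of the squared gradients, and convergence then follow from it in a few deterministic lines each. We also obtain both variance bounds from a single identity. Section 4 shows that the same lemma covers locally Lipschitz gradients and linearly growing noise.

Our contribution is the shorter argument, and its ingredients have a history. The three-stage plan and the last two test functions are Bottou's. Expanding a general test function along a stochastic algorithm is classical (Benveniste, Métivier, and Priouret 1990, Part II). Dereich and Kassing use a localized expansion of this kind for the objective itself. What we add is a choice of lemma and confinement function under which all three stages become the same statement.

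For the variance bounds, we use the law of the dither error (Schuchman 1964) and the variance of a product (Goodman 1960). Conditionally on the signals, our identity (5) is a case of the product-error identity of Sao et al. (2026). We have not seen the supplementary document of Abdi and Fekri, so our comparisons are with the proofs listed above.

## 2 Problem Statement and Motivation

Let $\mathcal L(W)=\mathbb E[f(Wx)]$, with $W\in\mathbb R^{m\times n}$, be the objective. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_\infty$ for the largest absolute entry. A batch of size $L$ gives the inputs $X\in\mathbb R^{n\times L}$ and the backward signals $\Delta\in\mathbb R^{m\times L}$, whose columns are $x_k$ and $\nabla f(Wx_k)$. The stochastic gradient is

$$G=\tfrac1L\Delta X^{\mathsf T},\qquad \mathbb E[G]=\nabla\mathcal L(W).$$

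**Definition** (Dithered-ISGQ). Fix integers $K_x,K_d\ge1$, and let $\lfloor\cdot\rceil$ round each entry to the nearest integer. Put $\kappa_x=\|X\|_\infty/K_x$ and

$$\widetilde X=\kappa_x\big(\lfloor X/\kappa_x+U\rceil-U\big),$$

with $\widetilde X=0$ if $X=0$. Define $\widetilde\Delta$ in the same way, using $K_d$ and a second dither matrix. All dither entries are uniform on $(-\frac12,\frac12)$ and independent of one another and of the batch. The quantized gradient is $\widetilde G=\frac1L\widetilde\Delta\widetilde X^{\mathsf T}$.

Quantization moves an entry of $X$ by at most $\frac12\|X\|_\infty$, and likewise for $\Delta$. Hence $|\widetilde G_{ij}|\le\frac94\|X\|_\infty\|\Delta\|_\infty$, and

$$\|\widetilde G\|^2\le 6mn\,\|X\|^2\|\Delta\|^2. \tag{1}$$

Training starts from a fixed $W_1$ and uses deterministic rates $\eta_t\ge0$:

$$W_{t+1}=W_t-\eta_t\widetilde G_t. \tag{2}$$

Each iteration draws a fresh batch and fresh dithers. Our proof rests on the following observation:

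> *Along the gradient flow, a function $\varphi$ decreases at the rate $D\varphi:=\langle\nabla\varphi,\nabla\mathcal L\rangle$. Along (2), the same chain rule holds up to a convergent error, provided that $\varphi$ has bounded derivatives. A confinement function that grows linearly has this property everywhere, so the chain rule is available before the iterates are known to be bounded.*

## 3 Analysis of Dithered-ISGQ via Test Functions

### Bias and Variance

**Theorem 1** (Abdi and Fekri 2020, Theorem 2). *Suppose that $\mathbb E[\|X\|^2\|\Delta\|^2]<\infty$, and let*

$$\gamma=\frac1{12K_x^2}+\frac1{12K_d^2}+\frac1{144K_x^2K_d^2}.$$

- **P1.** *$\mathbb E[\widetilde G]=\nabla\mathcal L$.*
- **P2.** *The variance satisfies*
$$\mathbb E\|\widetilde G-\nabla\mathcal L\|^2\le\frac{mn}L\,\gamma\,\mathbb E\big[\|X\|_\infty^2\|\Delta\|_\infty^2\big]+\mathbb E\|G-\nabla\mathcal L\|^2. \tag{3}$$

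*Suppose further that each entry of $X$ is $\mathcal N(0,\sigma_x^2)$ or the absolute value of such a variable, and that $\Delta$ is independent of $X$ and has independent columns with $\mathcal N(0,\sigma_d^2)$ entries. Then*

$$\mathbb E\|\widetilde G-\nabla\mathcal L\|^2\le\frac{mn}L\sigma_x^2\sigma_d^2\Big(\frac{\ln(\sqrt2\,nL)}{3K_x^2}+1\Big)\Big(\frac{\ln(\sqrt2\,mL)}{3K_d^2}+1\Big). \tag{4}$$

*Proof.* For a fixed $v$ and a dither $u$, the sum $v+u$ is uniform modulo 1, so its rounding error is uniform on $(-\frac12,\frac12)$. Given the batch, the entries of $\widetilde X$ and $\widetilde\Delta$ are therefore independent. Their means are the unquantized entries, and their variances are respectively

$$a=\frac{\|X\|_\infty^2}{12K_x^2},\qquad b=\frac{\|\Delta\|_\infty^2}{12K_d^2}.$$

Thus $L\widetilde G_{ij}=\sum_k\widetilde\Delta_{ik}\widetilde X_{jk}$ is conditionally a sum of independent products with total mean $LG_{ij}$. This gives P1, with integrability supplied by (1). Writing the variance of each product as its second moment minus its squared mean, the law of total variance gives

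$$\mathbb E\|\widetilde G-\nabla\mathcal L\|^2=\mathbb E\|G-\nabla\mathcal L\|^2+\frac1{L^2}\sum_{i,j,k}\mathbb E\big[(\Delta_{ik}^2+b)(X_{jk}^2+a)-\Delta_{ik}^2X_{jk}^2\big]. \tag{5}$$

Each of the $mnL$ brackets is at most $\gamma\|X\|_\infty^2\|\Delta\|_\infty^2$, which proves P2.

In the Gaussian case, the products $\Delta_{ik}X_{jk}$, $k=1,\dots,L$, are centered and uncorrelated. The first term on the right of (5) then cancels the subtracted terms, and by independence what remains is $\frac{mn}L(\sigma_x^2+\mathbb Ea)(\sigma_d^2+\mathbb Eb)$. By Jensen's inequality,

$$\exp\frac{\mathbb E\|X\|_\infty^2}{4\sigma_x^2}\le\sum_{j,k}\mathbb E\exp\frac{X_{jk}^2}{4\sigma_x^2}=\sqrt2\,nL.$$

Hence $\mathbb Ea\le\sigma_x^2\ln(\sqrt2\,nL)/(3K_x^2)$. The same bound for $b$ gives (4). ∎

### Convergence Analysis

The source states its four assumptions partly in words. We use them in the following form.

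- **A1.** $\mathcal L$ is three times continuously differentiable.
- **A2.** $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.
- **A3.** $\sup_W\mathbb E[\|X\|^2\|\Delta\|^2]<\infty$.
- **A4.** For some $R>0$, $\langle W,\nabla\mathcal L(W)\rangle\ge0$ whenever $\|W\|\ge R$.

*Remark 1.* The source words A1 in terms of $f$. We take it, as Bottou does, to be smoothness of the objective. This follows from the smoothness of $f$ for every finite training set, and for bounded inputs with finitely many targets. For other data distributions it is a hypothesis on $\mathcal L$, which §4 relaxes. The source also assumes that $f$ is bounded below, which we do not need. Its bound on the joint fourth moment implies A3 by the Cauchy–Schwarz inequality. We read that bound as uniform in $W$, since finiteness at each $W$ is not enough (Remark 2).

**Theorem 2** (Abdi and Fekri 2020, Theorem 3). *Under A1–A4, the iterates (2) satisfy $\nabla\mathcal L(W_t)\to0$ almost surely. Moreover, almost surely, $(W_t)$ is bounded and $\mathcal L(W_t)$ converges.*

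The first conclusion is what the source means by convergence to a local extremum.

Let $\mathcal F_t$ be the history before the batch of iteration $t$ is drawn. By P1, (1) and A3, there is a constant $B$ such that

$$\mathbb E[\widetilde G_t\mid\mathcal F_t]=\nabla\mathcal L(W_t),\qquad\mathbb E\big[\|\widetilde G_t\|^2\mid\mathcal F_t\big]\le B. \tag{6}$$

The only limit theorem we need is the following (Williams 1991, §12.1): *if martingale differences $d_t$ satisfy $\sum_t\mathbb Ed_t^2<\infty$, then $\sum_td_t$ converges almost surely.*

**Lemma 3** (Chain rule). *Assume (6) and $\sum_t\eta_t^2<\infty$, and let $\varphi$ be $C^2$. For almost every trajectory, if $\nabla\varphi$ and $\nabla^2\varphi$ are bounded on the convex hull of the trajectory, then*

$$S_t=\varphi(W_t)+\sum_{s<t}\eta_s\,D\varphi(W_s)$$

*converges to a finite limit.*

*Proof.* By Taylor's formula,

$$S_{t+1}-S_t=\eta_t\xi_t+r_t,\qquad\xi_t=\langle\nabla\varphi(W_t),\,\nabla\mathcal L(W_t)-\widetilde G_t\rangle,$$

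where $r_t$ is the second-order remainder. Almost surely, all of the series

$$\sum_t\eta_t^2\|\widetilde G_t\|^2\qquad\text{and}\qquad\sum_t\eta_t\xi_t\,\mathbf 1\{\|\nabla\varphi(W_t)\|\le N\},\quad N=1,2,\dots,$$

converge. Indeed, by (6), the first has finite mean, and the terms of the others are martingale differences with second moments at most $N^2B\eta_t^2$.

Take a trajectory on which these series converge, and an integer $N$ that bounds both derivatives of $\varphi$ on its convex hull. Every indicator then equals 1, and $|r_t|\le\frac N2\eta_t^2\|\widetilde G_t\|^2$. So $\sum_t(S_{t+1}-S_t)$ converges. ∎

*Proof of Theorem 2.* Fix a trajectory outside the null sets that Lemma 3 assigns to the following three functions.

*Step 1: $\varphi(W)=\theta(\|W\|)$.* Here $\theta$ is smooth and nondecreasing, vanishes on $[0,R]$, and satisfies $\theta(r)=r$ for $r\ge R+1$. Both derivatives of $\varphi$ are bounded on the whole space, and $D\varphi\ge0$ by A4. Hence $\varphi(W_t)\le S_t$ is bounded, and so is $(W_t)$. The boundedness condition of the lemma now holds for every $C^2$ function.

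*Step 2: $\varphi=\mathcal L$.* Here $D\varphi=\|\nabla\mathcal L\|^2\ge0$. Since $S_t$ converges and $\mathcal L(W_t)$ is bounded,

$$\sum_t\eta_t\|\nabla\mathcal L(W_t)\|^2<\infty, \tag{7}$$

and consequently $\mathcal L(W_t)$ converges.

*Step 3: $\varphi=\|\nabla\mathcal L\|^2$.* Here $D\varphi=2\langle\nabla^2\mathcal L\,\nabla\mathcal L,\nabla\mathcal L\rangle$, and $\nabla^2\mathcal L$ is bounded along the trajectory. By (7), the sum in $S_t$ converges absolutely, so $\|\nabla\mathcal L(W_t)\|^2$ converges. By (7) and $\sum_t\eta_t=\infty$, its limit is zero. ∎

**Comparison with Earlier Proofs.** Bottou's confinement function grows like $\|W\|^4$, so his first stage needs its own expansion and moments up to order four. With linear growth, that stage is one more case of Lemma 3. Because the lemma is pathwise, the bounds in Steps 2 and 3 may depend on the trajectory, and no expectation is taken after the lemma. Because it has no sign condition, it also applies to $\|\nabla\mathcal L\|^2$. This takes the place of both the last quasi-martingale argument and the excursion analysis.

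*Remark 2.* Some control of the moment in A3 as $W$ grows is necessary. Take $m=n=L=1$, $x=1$, $f(w)=w^4$, $\eta_t=1/t$ and $w_1=2$. Then A1, A2 and A4 hold, and all moments are finite at each $w$. Quantization multiplies each factor by at least $\frac12$, so $|\widetilde G_t|\ge|w_t|^3$. Therefore $w_t^2\ge3t$ implies $|w_{t+1}|\ge2|w_t|$, and by induction the iterates diverge.

## 4 Application to Distributed Training under Weaker Assumptions

The proof of Theorem 2 uses the quantizer only through (6). Its brevity also does not depend on the third derivative in A1 or on the uniformity in A3. Small changes, given in the supplement, yield the following statement, which includes the growth condition allowed by Bottou.

**Proposition 4.** *Assume A2 and A4, and let $\nabla\mathcal L$ be locally Lipschitz. Let $\widetilde G_t$ be any $\mathcal F_{t+1}$-measurable estimates with*

$$\mathbb E[\widetilde G_t\mid\mathcal F_t]=\nabla\mathcal L(W_t),\qquad\mathbb E\big[\|\widetilde G_t\|^2\mid\mathcal F_t\big]\le B(1+\|W_t\|)^2. \tag{8}$$

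*Then the iterates (2) satisfy the conclusions of Theorem 2.*

For synchronous training of a network, let $W$ collect the parameters of all layers. Suppose that every worker computes an unbiased gradient, and that the signals of every layer satisfy $\mathbb E[\|X\|^2\|\Delta\|^2]\le C(1+\|W\|)^2$. By P1, (1) and convexity of the squared norm, the average of the workers' quantized gradients satisfies (8). Proposition 4 then applies under its remaining assumptions. We make no claim when $\nabla\mathcal L$ is not locally Lipschitz, as can happen with ReLU activations.

## 5 Conclusion

For signals with a finite joint second moment, the variance bounds of Dithered-ISGQ follow from the identity (5). Under A1–A4, its convergence follows from one approximate chain rule, applied to a smoothed norm, to the objective, and to the squared norm of the gradient.

## Supplement: Proof of Proposition 4

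Nothing here is needed for Theorems 1 and 2. Put $\rho(W)=1+\|W\|$ and $\rho_t=\rho(W_t)$. By (8), the argument of Lemma 3 shows that, for a fixed $C^1$ function $\varphi$, the series

$$\sum_t\eta_t^2\|\widetilde G_t\|^2/\rho_t^2\qquad\text{and}\qquad\sum_t\eta_t\xi_t\,\mathbf 1\{\rho_t\|\nabla\varphi(W_t)\|\le N\},\quad N=1,2,\dots, \tag{9}$$

converge almost surely.

*Step 1.* We may assume $R\ge1$. Choose $\theta$ as before, but with $\theta(r)=\ln r$ for $r\ge R+1$. For $\varphi(W)=\theta(\|W\|)$, some integer $N$ bounds both $\rho\|\nabla\varphi\|$ and $\rho^2\|\nabla^2\varphi\|$ everywhere. By the first series in (9), eventually $\|W_{t+1}-W_t\|\le\rho_t/2$. Then $\rho\ge\rho_t/2$ on the segment from $W_t$ to $W_{t+1}$, and so

$$|r_t|\le2N\eta_t^2\|\widetilde G_t\|^2/\rho_t^2.$$

Thus $S_t$ converges. Since $D\varphi\ge0$, the trajectory is bounded.

*Step 2.* On a bounded trajectory, $\rho_t$ is bounded. Any $\varphi$ with a locally Lipschitz gradient satisfies $|r_t|\le C\eta_t^2\|\widetilde G_t\|^2$ there, where $C$ depends on the trajectory. So (9) shows that $S_t$ converges almost surely for each such $\varphi$. Taking $\varphi=\mathcal L$ gives (7) and the convergence of $\mathcal L(W_t)$, as before.

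*Step 3.* Let $\varphi\ge0$ be smooth, with compact support in the open set $\{\nabla\mathcal L\ne0\}$. On this support $\|\nabla\mathcal L\|$ is bounded away from zero, so $\varphi+|D\varphi|\le C\|\nabla\mathcal L\|^2$ everywhere for some $C$. By (7) and the convergence of $S_t$, the sequence $\varphi(W_t)$ converges and $\sum_t\eta_t\varphi(W_t)<\infty$. Hence $\varphi(W_t)\to0$, and no cluster point of $(W_t)$ lies in $\{\varphi>0\}$.

Countably many such sets cover $\{\nabla\mathcal L\ne0\}$, so almost surely every cluster point is critical. As $(W_t)$ is bounded and $\nabla\mathcal L$ is continuous, $\nabla\mathcal L(W_t)\to0$. ∎
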